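# EXACT $L_1$-LARGE DEVIATIONS FOR THE HERMITE SERIES DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

We study the $L_1$-error of the density estimator built from $n$ observations and the first $m$ Hermite functions, where $m\to\infty$ and $m=o(n^2)$. For every density, the probability that the error exceeds $\lambda$ is at least $\exp\{-(1+o(1))\pi^4\lambda^2n/(4\log^2m)\}$, so it never decays exponentially in $n$. We then find the exact logarithmic asymptotics, uniformly over any class on which the mean $L_1$-error tends uniformly to zero and the tail probabilities are uniformly $o(x^{-1/3})$. In this setting the lower bound is attained for light tails, and the critical tails are $\exp(-cx^{1/3}/\log^2x)$, with a threshold given by the maximum of the Airy function. The minimum distance test of such a class has Bahadur slope zero at the alternatives where the estimator is consistent.

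*AMS 2000 subject classifications:* Primary 60F10, 62G07; secondary 42C10, 62G10.

*Keywords and phrases:* Airy function, Bahadur slope, delta-sequence estimate, Hermite functions, $L_1$-distance, large deviations.

## 1. Introduction

Let $X,X_1,\dots,X_n$ be i.i.d. real random variables with density $f$, and let $h_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$, $k\ge0$, be the orthonormal Hermite functions. The Hermite delta-sequence and the corresponding estimator of $f$ are
$$\delta_m(x,u)=\sum_{k=0}^{m-1}h_k(x)h_k(u),\qquad f_n(x)=\frac1n\sum_{i=1}^n\delta_m(x,X_i),\qquad m=m_n.$$
This estimator goes back to Schwartz [11]. Its rates of convergence were studied by Walter [13] and by Greblicki and Pawlak [7], and its $L_1$-consistency by Devroye and Györfi [6, Chapter 12].

For kernel estimators, Devroye [5] showed that $L_1$-consistency entails exponential convergence. The exact exponent was found by Louani [9] for nonnegative kernels, and by Beirlant, Devroye, Györfi and Vajda [2] for partitions; see Lei [8] for Markov processes. It is
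$$g(\lambda)=\inf_{0<a<1-\lambda/2}\Big\{\big(a+\tfrac\lambda2\big)\log\frac{a+\lambda/2}{a}+\big(1-a-\tfrac\lambda2\big)\log\frac{1-a-\lambda/2}{1-a}\Big\}.$$
Berrahou and Louani [3] obtained $n^{-1}\log P(\|f_n-f\|_1>\lambda)\to-g(\lambda)$ for all regular delta-sequences, uniformly over classes of densities. Thus the speed is $n$, and the rate depends neither on the density nor on the method. They list the Hermite functions among their examples of delta-sequences, but do not check their regularity conditions for them.

We show that their theorem cannot be extended to this example for any density, and we determine what replaces it. Under the conditions of Section 2, two mechanisms compete.

(i) The central observations may acquire a ripple of frequency about $\sqrt{2m}$ and amplitude of order $1/\log m$. This gives the speed $n/\log^2m$ and a new distribution-free rate, $\pi^4\lambda^2/4$.

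(ii) A proportion of order $m^{-1/6}$ of the observations may fall near $\pm\sqrt{2m}$. This gives a rate that is linear in $\lambda$, at a speed set by the tails of $f$.

The poor behaviour of Hermite expansions in $L_1$ is classical. Askey and Wainger [1] proved that the partial sums are uniformly bounded on $L_p$ only for $4/3<p<4$, and $1/6$ is the critical index of summability (Thangavelu [12]). The idea of separating a rank-one term from the Christoffel–Darboux kernel comes from that literature. To our knowledge, the large deviations of the estimator have not been determined before.

Throughout, $N=\sqrt{2m+1}$, $h=h_m$ and $B=\{u:|u|>N/2\}$. Put
$$\sigma^2=\frac{2\log^2m}{\pi^4},\qquad y(u)=\sqrt{8N/\pi}\,|h(u)|\,\mathbb 1_B(u),\qquad Y=y(X),$$
$$\tau=\tau_m(f)=\sup\{t\ge0:\ E_f(Ye^{tY})\le1\}\in[0,\infty]\qquad(\sup\emptyset=0),$$
and
$$I_m(\lambda,f)=\sup_{0\le t\le\tau}\Big(\lambda t-\frac{\sigma^2t^2}2\Big).\tag{1.1}$$
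Finally, with $\mathrm{Ai}$ the Airy function, let
$$\kappa=2^{11/6}\pi^{-1/2}\max_{s\in\mathbf R}|\mathrm{Ai}(s)|\approx1.077.$$

## 2. Results

Let $\Theta$ be a class of densities. We use the following hypotheses.

**(H₁)** $m\to\infty$ and $m/n^2\to0$.

**(H₂)** $\sup_{f\in\Theta}E_f\|f_n-f\|_1\to0$.

**(H₃)** $\sup_{f\in\Theta}x^{1/3}P_f(|X|>x)\to0$ as $x\to\infty$.

**Theorem 2.1** *Under* (H₁)–(H₃), *for every $\lambda>0$,*
$$\lim_{n\to\infty}\ \sup_{f\in\Theta}\left|\frac{\log P_f(\|f_n-f\|_1>\lambda)}{nI_m(\lambda,f)}+1\right|=0.$$

One consequence of this formula holds without any condition on the density.

**Theorem 2.2** *Under* (H₁) *alone, for every density $f$ and every $\lambda>0$,*
$$\liminf_{n\to\infty}\frac{\log^2m}n\log P_f(\|f_n-f\|_1>\lambda)\ge-\frac{\pi^4\lambda^2}4.$$

To decide when this bound is attained, set $\omega(x)=x^{1/3}/\log^2x$ and
$$c(\Theta)=\liminf_{x\to\infty}\frac{-\log\sup_{f\in\Theta}P_f(|X|>x)}{\omega(x)}\in[0,\infty],\qquad\lambda_\Theta=\frac{8c(\Theta)}{\pi^4\kappa}.$$

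**Theorem 2.3** *Assume* (H₁)–(H₃), *and let $0<\lambda<\infty$.*

(i) *If $\lambda\le\lambda_\Theta$, then, uniformly in $f\in\Theta$,*
$$\lim_{n\to\infty}\frac{\log^2m}n\log P_f(\|f_n-f\|_1>\lambda)=-\frac{\pi^4\lambda^2}4.$$

(ii) *If $\lambda>\lambda_\Theta$ and $(m_n)$ takes every large integer value, then*
$$\limsup_{n\to\infty}\ \sup_{f\in\Theta}\frac{\log^2m}n\log P_f(\|f_n-f\|_1>\lambda)=-\frac{\pi^4}4\big\{\lambda^2-(\lambda-\lambda_\Theta)^2\big\}.$$

For heavier tails the speed changes again.

**Theorem 2.4** *Assume* (H₁)–(H₃) *for $\Theta=\{f\}$. Suppose that $-\log f(x)\sim\gamma(|x|)$ as $|x|\to\infty$, where either $\gamma(x)=ax^\alpha$ with $a>0$ and $0<\alpha<1/3$, or $\gamma(x)=a\log x$ with $a>1$. Then, for every $\lambda>0$,*
$$\lim_{n\to\infty}\frac{N^{1/3}}{n\gamma(N)}\log P_f(\|f_n-f\|_1>\lambda)=-\frac\lambda\kappa.$$

### Discussion of the conditions

Let $\Theta_M$ be the class of absolutely continuous densities with $\int(f')^2+\int x^2f\le M$.

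**Proposition 2.1** *We have $\sup_{f\in\Theta_M}E_f\|f_n-f\|_1\le C_M(m^{-1/4}+m^{1/4}n^{-1/2})$. Hence, under* (H₁), *every subclass of $\Theta_M$ satisfies* (H₂) *and* (H₃).

**Remark 2.1** Normal, Laplace and smooth compactly supported densities have $c(\{f\})=\infty$, so Theorem 2.3(i) applies at every level. A smooth density equal to $e^{-c\,\omega(|x|)}$ for large $|x|$ has $c(\{f\})=c$, so every positive critical level occurs. For the Student density with $\nu>2$ degrees of freedom, Theorem 2.4 gives, under (H₁),
$$\frac{m^{1/6}}{n\log m}\log P(\|f_n-f\|_1>\lambda)\to-\frac{\sqrt\pi\,(\nu+1)\,\lambda}{8\max|\mathrm{Ai}|}.$$

Two lemmas take the place of the regularity conditions of [3]. The first explains the variable $Y$. Let $\ell=N^{-1/3}$ and
$$G(x)=\frac12\Big\{h(x)+\frac{h'(x)}{x-N}\mathbb 1_{\{|x-N|>\ell\}}\Big\}.$$

**Lemma 2.1** *As $m\to\infty$, we have $\|G\|_1\sim\sqrt{8N/\pi}$, $|G|\le CN^{-1/2}$ on $B^c$, and*
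$$\sup_{u\ge0}\|\delta_m(\cdot,u)+h(u)G\|_1\le C\log N.\tag{2.1}$$
*Consequently, uniformly in $u\in\mathbf R$,*
$$\|\delta_m(\cdot,u)\|_1\le(1+o(1))\,y(u)+C\log N.\tag{2.2}$$

The second explains $\sigma$. Let $\mathcal F$ be the set of measurable functions $\phi:\mathbf R\to[-1,1]$, and write $S\phi(u)=\int\phi(x)\delta_m(x,u)\,dx$. Put
$$\Psi(x)=\int_0^x\sqrt{N^2-v^2}\,dv,\qquad T=\Big\{\log N\le|x|\le\frac N{\log N}\Big\},\qquad T'=\Big\{|x|>\frac N{\log N}\Big\}.$$
Let $\phi_0(x)=\operatorname{sign}(x\sin\Psi(x))$ on $T$, and $\phi_0=0$ elsewhere. We write $E[Z;A]$ for $E[Z\mathbb 1_A(X)]$.

**Lemma 2.2** *Let $\Theta$ be relatively compact in $L_1$. As $m\to\infty$, uniformly in $f\in\Theta$ and $\phi\in\mathcal F$,*
$$E_f[S\phi(X)^2;B^c]\le(1+o(1))\sigma^2.\tag{2.3}$$
*Uniformly in $f\in\Theta$ and in those $\phi\in\mathcal F$ that equal $\phi_0$ outside $T'$,*
$$E_f\big[(S\phi(X)-\sqrt2\,\sigma\cos NX)^2;B^c\big]=o(\sigma^2).\tag{2.4}$$

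### Application

To test the hypothesis $f\in\Theta$, Berrahou and Louani [3] use the statistic $V_n=\inf_{f_0\in\Theta}\|f_n-f_0\|_1$. Its $P$-value $L_n$ is the function $v\mapsto\sup_{f_0\in\Theta}P_{f_0}(V_n>v)$ evaluated at the observed $V_n$. For regular delta-sequences they give the Bahadur slope $2g(\Delta)$, where $\Delta=\inf_{f_0\in\Theta}\|f-f_0\|_1$.

**Corollary 2.1** *Assume* (H₁)–(H₃). *Let $f$ be a density with $\Delta>0$ and $\|f_n-f\|_1\to0$ in $P_f$-probability. Then*
$$\frac{\log L_n}{n\inf_{f_0\in\Theta}I_m(\Delta,f_0)}\to-1\quad\text{in }P_f\text{-probability}.$$
*In particular $n^{-1}\log L_n\to0$ in probability, that is, the Bahadur slope is zero.*

## 3. Proofs

We use three standard forms of the Plancherel–Rotach asymptotics. They are contained in Olver's uniform Airy expansions of the Weber function and its derivative [10]. Let $\rho(x)=|N^2-x^2|+N^{2/3}$ and $\xi(x)=\frac12N^{1/2}(|x|-N)_+^{3/2}$. On the whole line,
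$$|h|\le C\rho^{-1/4}e^{-\xi},\qquad|h'|\le C\rho^{1/4}e^{-\xi}.\tag{3.1}$$
For fixed $\eta>0$, uniformly on $|x|\le(1-\eta)N$,
$$\begin{aligned}h(x)&=\sqrt{2/\pi}\,(N^2-x^2)^{-1/4}\{\cos(\Psi(x)-m\pi/2)+o(1)\},\\ h'(x)&=-\sqrt{2/\pi}\,(N^2-x^2)^{1/4}\{\sin(\Psi(x)-m\pi/2)+o(1)\}.\end{aligned}\tag{3.2}$$
Uniformly for bounded $s$,
$$h\big(N+(2N)^{-1/3}s\big)=2^{1/3}N^{-1/6}\{\mathrm{Ai}(s)+o(1)\}.\tag{3.3}$$

From (3.1) and $h''=(x^2-N^2)h$ we get
$$\|h\|_\infty\le C,\qquad\|h\|_1+\|h'\|_\infty\le CN^{1/2},\qquad\|h'\|_1+\|h''\|_\infty\le CN^{3/2}.\tag{3.4}$$
We also get
$$y(u)\le C_\eta\ \text{ if }|u|\le(1-\eta)N,\qquad y(u)\le CR^{-1/4}N^{1/3}\ \text{ if }\big||u|-N\big|\ge R\ell.\tag{3.5}$$
Together with (3.3), this shows that $\sup y\sim\kappa N^{1/3}$.

The Christoffel–Darboux formula and the relation $h'+xh=\sqrt{2m}\,h_{m-1}$ give
$$\delta_m(x,u)=\sqrt{\frac m2}\,\frac{h(x)h_{m-1}(u)-h_{m-1}(x)h(u)}{x-u}=\frac{W(x,u)}{2(x-u)}-\frac{h(x)h(u)}2,\tag{3.6}$$
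where $W(x,u)=h(x)h'(u)-h'(x)h(u)$.

**Proof of Lemma 2.1** The bound for $G$ on $B^c$ follows from (3.1). By (3.2), on $|x|\le(1-\eta)N$,
$$G(x)=\sqrt{N/\pi}\,(N-x)^{-3/4}(N+x)^{-1/4}\{\cos(\Psi(x)-m\pi/2-\theta(x/N))+o(1)\}$$
for a fixed smooth function $\theta$. In the integral of $|G|$, the absolute value of the cosine averages to $2/\pi$. By (3.1), the integral of $|G|$ over $|x|>(1-\eta)N$ is at most $(C\eta^{1/4}+o(1))N^{1/2}$. Since $\int_{-1}^1(1-v)^{-3/4}(1+v)^{-1/4}dv=\pi\sqrt2$, we obtain $\|G\|_1\sim\sqrt{8N/\pi}$.

Fix $u\ge0$ and let $\Gamma=2\{\delta_m(\cdot,u)+h(u)G\}$. By (3.6),
$$\Gamma(x)=\frac{W(x,u)}{x-u}+\frac{h(u)h'(x)}{x-N}\mathbb 1_{\{|x-N|>\ell\}}.\tag{3.7}$$
For $|x-N|>\ell$ this can be rewritten as
$$\Gamma(x)=\frac{h(x)h'(u)}{x-u}+\frac{(N-u)h(u)h'(x)}{(x-N)(x-u)}.\tag{3.8}$$
We have $|(N-u)h(u)|\le|h''(u)|/N\le CN^{1/2}$. Hence (3.8) and (3.4) give $\int_{x<-N/2}|\Gamma|\le C$.

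For $x\ge-N/2$, put $d(x)=|x-N|+\ell$, $D=d(u)$ and $q=d(x)/D$. On this half-line, (3.1) implies $|h|\le C(Nd)^{-1/4}e^{-\xi/2}$ and $|h'|\le C(Nd)^{1/4}e^{-\xi/2}$. Therefore
$$|h(x)h'(u)|\le Cq^{-1/4}e^{-\xi(u)/2},\qquad|h'(x)h(u)|\le Cq^{1/4}e^{-\xi(u)/2}.$$
There are four contributions to bound.

- Where $q>4$, both $|x-u|$ and $|x-N|$ are at least $3d/4$. Then (3.8) gives $|\Gamma|\le Cq^{-1/4}/d$, whose integral is at most $C\int_4^\infty q^{-5/4}dq$.
- Where $q\le4$, the second term of (3.7) is at most $Cq^{1/4}/d$ in absolute value. Its integral is at most $C\int_0^4q^{-3/4}dq$.
- Where $q\le4$ and $|x-u|>D/2$, the first term of (3.7) contributes at most $C\int_0^4(q^{-1/4}+q^{1/4})\,dq$.
- Where $|x-u|\le D/2$, we have $1/2\le q\le3/2$. Also $W(u,u)=0$, and $|\partial_xW|\le CN^2$ by (3.4). So $|W|\le C\min(N^2|x-u|,e^{-\xi(u)/2})$, and the first term of (3.7) contributes at most $C+Ce^{-\xi(u)/2}\log(N^2D)\le C\log N$.

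This proves (2.1). Inequality (2.2) follows, because $\delta_m(-x,-u)=\delta_m(x,u)$ and $|h|\le CN^{-1/2}$ on $B^c$. ∎

**Proof of Lemma 2.2** The class $\Theta$ is tight and uniformly integrable, and the Riemann–Lebesgue lemma holds uniformly on it. By (2.2), $|S\phi|\le C\sigma$ on $B^c$ for all $\phi\in\mathcal F$. By tightness, it therefore suffices to prove both claims with $B^c$ replaced by $[-R,R]$, for each fixed $R$. Let $|u|\le R$. We split $\phi$ into three parts.

By (3.1) and (3.6), $|\delta_m(x,u)|\le C/|x|$ for $x\in T'\setminus B$. By (3.1), (3.4) and (3.6), $\int_B|\delta_m(x,u)|\,dx\le C$. Hence $|S(\phi\mathbb 1_{T'})(u)|\le C\log\log N=o(\sigma)$.

Next let $\psi=S(\phi\mathbb 1_{\{|x|<\log N\}})$. Bessel's inequality gives $\|\psi\|_2^2\le2\log N$. With $K=\sqrt{\log N}$,
$$\int_{-R}^R\psi^2f\le2K\log N+C\sigma^2\int_{\{f>K\}}f=o(\sigma^2).$$

Finally, $\Psi(u)=Nu+o(1)$. So (3.2) and (3.6) give, uniformly for $x\in T$,
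$$\delta_m(x,u)=\frac{\sin(\Psi(x)-Nu)+o(1)}{\pi x}.$$
It follows that
$$S(\phi\mathbb 1_T)(u)=\operatorname{Im}(ze^{-iNu})+o(\sigma),\qquad z=\int_T\frac{\phi(x)e^{i\Psi(x)}}{\pi x}\,dx.$$
On $T$ we have $\Psi'\sim N$, and $|x|$ changes by a factor $1+o(1)$ over one oscillation. Thus, uniformly in $\theta\in\mathbf R$,
$$\int_T\frac{|\sin(\Psi(x)-\theta)|}{\pi|x|}\,dx\sim\frac2{\pi^2}\int_T\frac{dx}{|x|}\sim\frac{4\log N}{\pi^2}\sim\sqrt2\,\sigma.$$
Hence $|z|\le(1+o(1))\sqrt2\,\sigma$. The Riemann–Lebesgue lemma gives $E[\{\operatorname{Im}(ze^{-iNX})\}^2]=|z|^2(\frac12+o(1))$, which proves (2.3).

If $\phi=\phi_0$ on $T$, the real part of $z$ vanishes by parity, and $z=i(1+o(1))\sqrt2\,\sigma$. This proves (2.4). ∎

**Proof of Proposition 2.1** Let $f\in\Theta_M$ and $a_k=\int fh_k$. Since $\|f\|_\infty\le1+\sqrt M$,
$$\sum_k(2k+1)a_k^2=\int(f')^2+\int x^2f^2\le C_M.$$
The function $\psi=f-Ef_n=\sum_{k\ge m}a_kh_k$ therefore satisfies $\|\psi\|_2^2\le C_M/m$ and $\|x\psi\|_2^2\le C_M$. The Cauchy–Schwarz inequality with weight $m+x^2$ gives $\|\psi\|_1\le C_Mm^{-1/4}$.

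By (3.1) and (3.6), $\int\delta_m(x,u)^2dx=\delta_m(u,u)\le CN$, and
$$\int(x-u)^2\delta_m(x,u)^2dx=\frac m2\{h_m(u)^2+h_{m-1}(u)^2\}\le C(N+u^2).$$
Hence
$$(E\|f_n-Ef_n\|_1)^2\le\frac\pi n\,E\int(1+x^2)\delta_m(x,X)^2dx\le\frac{C_MN}n.$$
Condition (H₃) follows from Chebyshev's inequality. ∎

**Proof of Theorem 2.1** To obtain uniformity, we let $f\in\Theta$ depend arbitrarily on $n$. Write $I(\lambda)=I_m(\lambda,f)$.

For fixed $n$, the functions $E_ff_n$ lie in a bounded subset of a finite-dimensional space. By (H₂) and Jensen's inequality, $\Theta$ is therefore totally bounded in $L_1$, and Lemma 2.2 applies. By (H₃),
$$p:=P(X\in B)=o(N^{-1/3}),\qquad\mu:=EY\le CN^{1/3}p\to0.$$
If $\tau<\infty$ and $n$ is large, then $1=E(Ye^{\tau Y})\le\mu e^{C\tau N^{1/3}}$. Hence $\tau N^{1/3}\to\infty$.

The supremum in (1.1) is attained at $t_*=\min(\tau,\lambda/\sigma^2)$. Since $N=o(n)$,
$$\lambda t_*/2\le I(\lambda)\le\lambda t_*,\qquad t_*\log N\to0,\qquad nI(\lambda)\to\infty.\tag{3.9}$$
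A change of variable in (1.1) also gives
$$I(\lambda)\le I(s\lambda)\le s^2I(\lambda),\qquad s\ge1.\tag{3.10}$$

*The lower bound.* We show that there is $\phi\in\mathcal F$, depending on $n$ and vanishing on $\{|x|<\log N\}$, such that for every fixed $\lambda'<\lambda$,
$$\log P\Big(\int\phi f_n>\lambda'\Big)\ge-(1+o(1))\,nI(\lambda).\tag{3.11}$$
Put $\lambda_1=\sigma^2t_*$, $\lambda_2=\lambda-\lambda_1\ge0$ and $\beta=\sqrt2\,\sigma t_*$. Then $\beta\to0$ and $I(\lambda)=\beta^2/4+t_*\lambda_2$.

If $\lambda_2=0$, take $A=\emptyset$ and $\phi=\phi_0$. Otherwise $t_*=\tau<\infty$. In that case let $K=\frac12\log(1/\mu)$, which tends to infinity. The event $\{\tau Y\le K\}$ contributes at most $\sqrt\mu$ to $E(Ye^{\tau Y})=1$. Split the set $\{u:\tau y(u)>K\}$ into four parts according to the signs $e_1$ of $u$ and $e_2$ of $h(|u|)$. One part, $A$, satisfies $E[Ye^{\tau Y};A]\ge1/5$. With its signs, define
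$$\phi(x)=-e_2\operatorname{sign}G(e_1x)\ \text{ on }T',\qquad\phi=\phi_0\ \text{ elsewhere}.$$
By Lemma 2.1, the integral of $|G|$ outside $T'$ is $o(N^{1/2})$. Moreover $y>K\sigma^2/\lambda$ on $A$. So (2.1) gives
$$S\phi=(1+o(1))y+O(\log N)=(1+o(1))y\quad\text{uniformly on }A.\tag{3.12}$$

When $A\neq\emptyset$, let $w=\lambda_2/E[Ye^{\tau Y};A]\le5\lambda$. Define
$$r(u)=\begin{cases}1+\beta\cos Nu,&u\in B^c,\\ we^{\tau y(u)},&u\in A,\\ 1,&u\in B\setminus A.\end{cases}$$
Then $E[rY;A]=\lambda_2$. Since $y>K/t_*$ on $A$, both $P(X\in A)$ and $E[r;A]$ are $o(t_*)$. In particular $Er\to1$.

Let $Q$ be the law with density $rf/Er$. As $v\log v\ge v-1$, its relative entropy with respect to $f$ satisfies
$$\mathcal K=\frac{E(r\log r)-Er\log Er}{Er}\le\frac{E(r\log r-r+1)}{Er}.$$
By Taylor's formula and the Riemann–Lebesgue lemma, $B^c$ contributes $(1+o(1))\beta^2/4$ to the last numerator. The set $B\setminus A$ contributes nothing. When $A\ne\emptyset$, it contributes at most
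$$t_*\lambda_2+E[r;A]\log^+w+P(X\in A)=t_*\lambda_2+o(t_*).$$
Hence $\mathcal K\le(1+o(1))I(\lambda)$.

Next,
$$E(rS\phi)=\int\phi\,Ef_n+\beta E[\cos(NX)S\phi;B^c]+E[(r-1)S\phi;A].\tag{3.13}$$
The first term tends to zero by (H₂) and tightness. The second is $\beta\sigma/\sqrt2+o(1)=\lambda_1+o(1)$ by (2.4). The third is $\lambda_2+o(1)$ by (3.12) and $\mu\to0$.

Under $Q^{\otimes n}$, the average $\int\phi f_n=n^{-1}\sum_iS\phi(X_i)$ thus has mean $\lambda+o(1)$. By (2.2), its variance is at most $CN^{2/3}/n\to0$. So the event $\mathcal E=\{\int\phi f_n>\lambda'\}$ satisfies $Q^{\otimes n}(\mathcal E)\to1$. The entropy inequality
$$Q^{\otimes n}(\mathcal E)\log\frac1{P(\mathcal E)}\le n\mathcal K+\log2$$
and (3.9) now prove (3.11).

Since $\Theta$ is tight and $\phi$ vanishes on $\{|x|<\log N\}$,
$$\|f_n-f\|_1\ge V_n\ge\int\phi f_n-o(1),\tag{3.14}$$
with a nonrandom $o(1)$. For $s>1$, apply (3.11) with $s\lambda$ in place of $\lambda$ and with $\lambda<\lambda'<s\lambda$. Using (3.10) and letting $s\downarrow1$, we obtain the lower bound, both for $\|f_n-f\|_1$ and for $V_n$.

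*The upper bound.* Let $X_i'=X_i$ if $X_i\notin B$. Otherwise let $X_i'$ be an independent draw from the law of $X$ given $X\notin B$. The $X_i'$ are i.i.d. with this conditional law, and they are independent of $(X_i\mathbb 1_B(X_i))_{i\le n}$. Let $\tilde f_n$ be the estimator built on the $X_i'$. By (2.2),
$$\|f_n-\tilde f_n\|_1\le\frac1n\sum_{i=1}^nZ_i,\qquad Z_i=(1+\varepsilon_n)y(X_i)+b\,\mathbb 1_B(X_i),$$
where $0\le\varepsilon_n\to0$ and $b=C\log N$ with $C$ large. Since $EZ_1\to0$, (H₂) gives $E\|\tilde f_n-f\|_1\to0$. Thus $U=n\|\tilde f_n-E\tilde f_n\|_1$ has mean $o(n)$, and
$$n\|f_n-f\|_1\le U-EU+\sum_{i=1}^nZ_i+o(n).\tag{3.15}$$
The variable $U$ is independent of the $Z_i$.

Fix $\epsilon\in(0,1/2)$ and put $t=(1-2\epsilon)t_*$. The variable $U$ is the supremum of $\sum_i\{S\phi(X_i')-ES\phi(X_i')\}$ over a countable subset of $\mathcal F$. The summands are centred and bounded by $b$. By (2.3), their variances are at most some $s_n^2=(1+o(1))\sigma^2$. For such a supremum, Bousquet's inequality [4] states that
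$$\log Ee^{t(U-EU)}\le(ns_n^2+2b\,EU)\,\frac{e^{tb}-1-tb}{b^2}.$$
Since $tb\to0$, the right-hand side is $(1+o(1))n\sigma^2t^2/2$.

Let $Z$ be defined from $X$ as $Z_i$ is from $X_i$. For large $n$,
$$tZ\le(1-\epsilon)t_*Y+1,\qquad Z\le3Y+b\,\mathbb 1_{\{X\in B,\ Y\le b\}}.$$
Hölder's inequality gives $E(Ye^{(1-\epsilon)t_*Y})\le\mu^\epsilon\{E(Ye^{t_*Y})\}^{1-\epsilon}\le\mu^\epsilon$. Therefore
$$\log Ee^{tZ}\le tE(Ze^{tZ})\le Ct(\mu^\epsilon+bp)=o(t_*).$$
Applying Chernoff's bound to (3.15), we find
$$\frac1n\log P(\|f_n-f\|_1>\lambda)\le-\lambda t+\frac{\sigma^2t^2}2+o(t_*)\le-(1-2\epsilon+o(1))I(\lambda),$$
by concavity in $t$ of the expression in (1.1) and by (3.9). Let $\epsilon\downarrow0$. By (3.14), the theorem also holds with $V_n$ in place of $\|f_n-f\|_1$. ∎

**Proof of Theorem 2.2** Lemma 2.2 applies to $\Theta=\{f\}$. Repeat the proof of (3.11) with $t_*=\lambda/\sigma^2$, $A=\emptyset$, $\phi=\pm\phi_0$ and $r(u)=1\pm\beta\cos(Nu)\mathbb 1_{B^c}(u)$. Choose the common sign so that $\int\phi\,Ef_n\ge0$.

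The first term of (3.13) is then nonnegative, and the second is $\lambda+o(1)$. The variance bound is unchanged, and $\mathcal K\le(1+o(1))\lambda^2/(2\sigma^2)$. None of this uses (H₂) or (H₃). Since $\int\phi f\to0$, for every $\lambda'<\lambda$ we obtain
$$\log P(\|f_n-f\|_1>\lambda')\ge-(1+o(1))\frac{n\lambda^2}{2\sigma^2}.$$
Let $\lambda\downarrow\lambda'$. ∎

The next two proofs use the following windows. Given $\epsilon\in(0,\kappa)$, choose a short interval $J$ around the point where $|\mathrm{Ai}|$ is largest, and put
$$J_m=\{u:(2N)^{1/3}(|u|-N)\in J\}.$$
By (3.3), $J$ can be chosen so that $y\ge(\kappa-\epsilon)N^{1/3}$ on $J_m$ for large $m$. For large $m$, whenever $P_f(X\in J_m)>0$, the definition of $\tau$ then gives
$$1\ge(\kappa-\epsilon)N^{1/3}\exp\{\tau(\kappa-\epsilon)N^{1/3}\}\,P_f(X\in J_m).\tag{3.16}$$

**Proof of Theorem 2.3** Write $c=c(\Theta)$. We claim that, as $m$ runs through all integers,
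$$\liminf_{m\to\infty}\ \inf_{f\in\Theta}\tau_m(f)\log^2N=c/\kappa.\tag{3.17}$$

Let $0<s<c/\kappa$ and $t=s/\log^2N$. Choose $c'<c$ and $\eta>0$ with $\kappa s<c'(1-\eta)^{1/3}$. By (3.5), uniformly on $\Theta$,
$$E(Ye^{tY})\le C_\eta P(X\in B)+CN^{1/3}\exp\{(\kappa s+o(1))\omega(N)-c'\omega((1-\eta)N)\}\to0.$$
Hence $\tau_m(f)\ge t$ for all $f\in\Theta$ and large $m$. This gives the inequality $\ge$ in (3.17).

Conversely, let $c<c'<\infty$, and suppose that $\sup_{f\in\Theta}P_f(X\in J_m)\le e^{-c'\omega(N)}$ for all large $m$. Consecutive values of $N$ differ by $O(1/N)$, while the two intervals forming $J_m$ have length of order $N^{-1/3}$. So the $J_m$ cover all $u$ with $|u|$ large. It follows that
$$\sup_{f\in\Theta}P_f(|X|>x)\le\sum_{m:\,N\ge x-1}e^{-c'\omega(N)}\le e^{-(c'+o(1))\omega(x)},$$
where the last step uses $\sum_me^{-\eta\omega(N)}<\infty$ for every $\eta>0$. This contradicts $c<c'$.

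Thus, for infinitely many $m$, some $f\in\Theta$ has $P_f(X\in J_m)>e^{-c'\omega(N)}$. For these, (3.16) gives $\tau_m(f)\log^2N\le c'/(\kappa-\epsilon)$. This proves (3.17).

By (1.1), $I_m(\lambda,f)\log^2m=F(\tau_m(f)\log^2m)$, where $F(v)=\sup_{0\le s\le v}(\lambda s-s^2/\pi^4)$. The function $F$ is continuous and nondecreasing, and equals $\pi^4\lambda^2/4$ for $v\ge\pi^4\lambda/2$. Since $\log^2m\sim4\log^2N$, (3.17) says that
$$\liminf_{m\to\infty}\ \inf_{f\in\Theta}\tau_m(f)\log^2m=\pi^4\lambda_\Theta/2.$$
Both assertions now follow from Theorem 2.1. ∎

**Proof of Theorem 2.4** We have $N^{1/3}P(X\in J_m)=e^{-(1+o(1))\gamma(N)}$. So (3.16) yields $\limsup\tau N^{1/3}/\gamma(N)\le1/\kappa$.

For the converse, fix $\epsilon\in(0,1)$ and $R>0$, and let $t=(1-\epsilon)\gamma(N)/(\kappa N^{1/3})$. Split $B$ according to whether $\big||u|-N\big|\le R\ell$. By (3.5), $\sup y\sim\kappa N^{1/3}$ and $\int y\le CN$,
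$$E(Ye^{tY})\le CR\,e^{-(\epsilon+o(1))\gamma(N)}+CN\exp\{CR^{-1/4}\gamma(N)-(1+o(1))\gamma(N/2)\}.$$
If $R$ is large, both terms tend to zero; in the logarithmic case this uses $a>1$. Hence $\tau\sim\gamma(N)/(\kappa N^{1/3})$. In particular $\tau\sigma^2\to0$, so $I_m(\lambda,f)\sim\lambda\tau$. Theorem 2.1 completes the proof. ∎

**Proof of Corollary 2.1** We proved Theorem 2.1 for $V_n$ as well. So, for each fixed $v>0$,
$$\log\sup_{f_0\in\Theta}P_{f_0}(V_n>v)\sim-n\inf_{f_0\in\Theta}I_m(v,f_0).$$
The left-hand side is nonincreasing in $v$. Since $|V_n-\Delta|\le\|f_n-f\|_1$, for each $s>1$ we have $\Delta/s\le V_n\le s\Delta$ with $P_f$-probability tending to one. Use (3.10) and let $s\downarrow1$. The last assertion follows from $I_m(\Delta,f_0)\le\Delta^2/(2\sigma^2)\to0$. ∎
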